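# The Communication Cost of Learning Dynamics and a Band-Limited Disturbance Together in Event-Triggered Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed state estimation is considered for a system $\dot x_0=f(x_0)+d(t)$ with bounded state in dimension $n\ge2$, where $f$ is contracting with $\nu$ bounded derivatives and $d$ is bounded with bandwidth $\Omega$. Measurements are exact and jointly cover the state. Messages are instantaneous and of unlimited size. If only one of $f$ and $d$ is unknown, finitely many communication events keep the error below any tolerance forever. This fails when both are unknown, even if $f$ is known to be arbitrarily close to a stable linear field $-ax$. For every deterministic observer with a small enough ultimate error bound, and every agent that does not measure the whole state, there is a single system on which that agent receives messages at no fewer than
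$$\Big(\frac{\pi\Omega(n-1)}{2\nu}-o(1)\Big)\frac{T}{\log T}$$
instants up to time $T$. An observer is constructed that attains this count, including the constant, on all persistently moving trajectories, which include those of the lower bound. On other trajectories it is within a factor $n/(n-1)$ of this count. Without contraction, the optimal order is still $T/\log T$.

## I. Introduction

In distributed state estimation, each agent of a sensor network measures part of a system's state and learns the rest from other agents. An agent that can predict the state needs fewer messages, so learning is a natural way to save communication. This paper determines how much it can save when both the dynamics and the disturbance must be learned.

In [1], Zegers, Sun, Chowdhary, and Dixon developed an event-triggered observer in which each agent approximates the dynamics by a deep neural network (DNN). They proved an ultimate error bound and a positive minimum inter-event time, which gives $O(T)$ events up to time $T$. Their analysis treats the disturbance as an arbitrary bounded continuous signal, while their simulation uses sinusoids. As future work, they proposed learning the dynamics and the disturbance with separate DNNs, sharing weights between agents, and studying the trade-off between triggering and reconstruction.

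Results such as [2] and [3] reduce communication by relearning a model or a cyclic excitation. Recent distributed observers guarantee positive inter-event times [4] or use neural networks to produce interval estimates [5]. These are design results and do not give lower bounds for all observers. Lower bounds are known for next-state prediction [6] and for estimating a vector field along a long trajectory [7], and logarithmic prediction horizons for chaotic signals are studied in [8]. It is also well known that extrapolating analytic or band-limited functions is ill-conditioned [9], [10]. To our knowledge, the communication cost of confusing the dynamics with a predictable disturbance has not been determined.

Motivated by the proposals in [1], we study band-limited disturbances, which include all finite sums of sinusoids and are determined by their own past. We allow exact measurements, unlimited computation, and unlimited messages. For contracting $C^\nu$ dynamics, either unknown alone costs finitely many events (Theorem 1). For deterministic observers with a small enough tolerance, and with some agent unable to measure the whole state, the two together cost order $T/\log T$. The leading constant is determined for persistently moving trajectories (Theorems 2 and 3). We also find the optimal event rate when $f$ is only known to lie within a small uniform distance of $-ax$ (Theorem 4).

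No instability or chaos is involved in the lower bound. A pulse can vanish until it starts and still be band-limited up to a remainder of size $e^{-A}$, provided it takes about $2A/(\pi\Omega)$ time units to rise. We place the band-limited part in $d$ and the remainder in $f$. Before the pulse starts, the two parts cancel exactly along the trajectory, so its sign cannot be predicted. A $C^\nu$ vector field has room to store remainders of size about $t^{-\nu/(n-1)}$ at every time $t$.

The tools are classical: Bode's minimum-phase construction [11], Phragmén–Lindelöf estimates [12], metric entropy [13], and the halving algorithm [14]. Perturbing a vector field near a long, densely packed curve is related to the snake model of [7]. The contribution is the separation between one unknown and two, with matching bounds.

Section II collects notation and standard facts. Sections III and IV state the model and the objective. Section V constructs the observer, and Section VI counts its events. Section VII proves the lower bounds, and Section VIII concludes.

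## II. Preliminaries

### A. Notation

Let $[q]\triangleq\{1,\dots,q\}$. The Euclidean norm and its induced operator norms are denoted by $\|\cdot\|$, and $\|g\|_{C^\nu}\triangleq\max_{0\le j\le\nu}\sup_x\|D^jg(x)\|$. Logarithms are natural unless a base is shown, $\mathrm i$ is the imaginary unit, and $\operatorname{sinc}z\triangleq(\sin z)/z$. The Fourier transform of a test function is $\hat\chi(\omega)\triangleq\int\chi(t)e^{-\mathrm i\omega t}dt$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. Band-Limited and Smooth Functions

Let $\mathcal B_\Omega$ be the space of bounded real functions on $\mathbb R$ that extend to entire functions of exponential type at most $\Omega$. Equivalently, these are the bounded continuous functions with spectrum in $[-\Omega,\Omega]$. The same symbol is used componentwise for vectors. A scalar $w\in\mathcal B_\Omega$ satisfies [12]
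$$|w(z)|\le e^{\Omega|\operatorname{Im}z|}\sup_{\mathbb R}|w|,\qquad \sup_{\mathbb R}|w^{(j)}|\le\Omega^j\sup_{\mathbb R}|w|. \tag{1}$$
By (1) and Montel's theorem, $\mathcal B_\Omega$ is closed under uniformly bounded pointwise limits.

We also use the Kolmogorov–Tikhomirov theorem [13]. For $0<\delta\le1$, a $C^\nu$-bounded set of functions on a fixed $m$-dimensional cube can be partitioned into at most $\exp(C\delta^{-m/\nu})$ sets of diameter at most $\delta$ in the supremum norm.

## III. System Dynamics and Network Topology

As in [1], the system and the measurement of agent $i\in[N]$ are
$$\dot x_0(t)=f(x_0(t))+d(t),\qquad y_i(t)=C_ix_0(t), \tag{2}$$
where $x_0(t)\in\mathbb R^n$ and $n\ge2$. The agents know the matrices $C_i$, an integer $\nu\ge1$, a number $\mu\in\mathbb R$, and positive numbers $B,\Omega,d_{\max},R$.

**Assumption 1.** The function $f$ belongs to the set $\mathcal F$ of $C^\nu$ vector fields with $\|f(0)\|\le B$, $\|D^jf\|\le B$ for $j\in[\nu]$, and
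$$(x-x')^\top(f(x)-f(x'))\le\mu\|x-x'\|^2\quad\text{for all }x,x'.$$

**Assumption 2.** The disturbance belongs to $\mathcal B_\Omega$, and $\|d(t)\|\le d_{\max}$ for all $t\in\mathbb R$.

**Assumption 3.** The communication graph is undirected and connected, and $\bigcap_i\ker C_i=\{0\}$.

**Assumption 4.** The state lies in $\mathcal D\triangleq\{x:\|x\|\le R\}$ for all $t\ge0$.

A triple $(f,d,x_0(0))$ satisfying these assumptions is an *admissible system*. The dynamics are *contracting* if $\mu<0$. The kernel condition is necessary for the matrix inequality assumed in [1], as one sees by testing that inequality on $1_N\otimes v$ with $v\in\bigcap_i\ker C_i$.

A trajectory is *persistently moving* if
$$\liminf_{t\to\infty}\ \operatorname{diam}x_0([t,t+\kappa])>0\quad\text{for every }\kappa>0. \tag{3}$$
This condition is assumed only where stated.

## IV. Objective

An *observer* is any deterministic scheme with the following two properties.

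1. The time-stamped messages received by agent $i$ during $[0,t]$ are determined by $x_0|_{[0,t]}$.
2. The estimate $\hat x_i(t)$ is determined by these messages and $y_i|_{[0,t]}$.

Messages may be relayed instantly and may contain anything, including DNN weights and entire measurement records. Silence may carry information. The objective of [1] is
$$\limsup_{t\to\infty}\|\hat x_i(t)-x_0(t)\|\le\varepsilon. \tag{4}$$

An *event* is an instant at which some message is sent. Let $M(T)$ count the events in $[0,T]$, and let $M_i(T)\le M(T)$ count those at which agent $i$ receives a message. We seek upper bounds on $M$ and lower bounds on $M_i$.

## V. Observer Development

Let $\bar C$ be the matrix obtained by stacking the $C_i$, with rows $c_1^\top,\dots,c_q^\top$ and left inverse $\bar C^\dagger$. Define
$$\eta\triangleq\frac{\varepsilon}{\sqrt q\,\|\bar C^\dagger\|},\qquad \eta_0\triangleq\frac{\eta}{\max_l\|c_l\|}.$$

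The observer uses a finite partition $\mathcal P$ of $\mathcal F$ into *cells*. A pair $(\hat f,\hat d)$ satisfying Assumptions 1 and 2 is *consistent up to $t$* if $x_0$ solves $\dot x=\hat f(x)+\hat d$ on $[0,t]$. All pairs are consistent up to $0$. A cell is *active at $t$* if it contains the first member of such a pair. The number of active cells never increases and is always at least one.

The first event is $t_0=0$. At each event $t_k$, the agents flood their new measurement records, so that all of them know $x_0|_{[0,t_k]}$. For each active cell $Q$, they select a consistent pair $(\hat f,\hat d)$ with $\hat f\in Q$ by a common rule. They then compute the forecast
$$\dot\xi_Q=\hat f(\xi_Q)+\hat d(t),\qquad\xi_Q(t_k)=x_0(t_k).$$
Until the next event, every agent uses
$$\hat y_l(t)\triangleq\operatorname*{median}_Q\ c_l^\top\xi_Q(t),\qquad\hat x_i(t)\triangleq\bar C^\dagger\hat y(t),$$
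taking the lower median when the number of cells is even. The event-trigger mechanism is
$$t_{k+1}\triangleq\inf\Big\{t>t_k:\max_{l\in[q]}|\hat y_l(t)-c_l^\top x_0(t)|\ge\eta\Big\}. \tag{5}$$
Each row is monitored by the agent that measures it. The partition may be replaced at scheduled times, each of which counts as an additional event.

By construction, $\|\hat x_i(t)-x_0(t)\|\le\varepsilon$ at all times. If $(f',d')$ is any pair consistent up to $t\ge t_k$, then Assumption 1 and Grönwall's inequality give
$$\|\xi_Q(t)-x_0(t)\|\le\int_{t_k}^te^{\mu(t-s)}\Big(\|(\hat f-f')(x_0(s))\|+\|(\hat d-d')(s)\|\Big)ds. \tag{6}$$
The term in parentheses is uniformly bounded. Hence (5) cannot trigger until a fixed positive time after the preceding event, which excludes Zeno behavior.

**Halving property.** Suppose $t_{k+1}$ is generated by (5). Suppose also that the right side of (6) at $t_{k+1}$ is less than $\eta_0$ whenever $f'$ and $\hat f$ lie in the same cell. By the definition of a median, at least half of the forecasts have error at least $\eta_0$ at $t_{k+1}$. By (6), their cells are no longer active. There are therefore at most $\log_2|\mathcal P|$ such events while $\mathcal P$ is in use.

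## VI. Communication Analysis

We begin with the cases in which only one object is unknown.

**Theorem 1.** *Let Assumptions 1–4 hold and $0<\varepsilon\le1$. All errors can be kept at most $\varepsilon$ on $[0,\infty)$ with*

*(a) at most $C\varepsilon^{-n/\nu}$ events in total, if $\mu<0$ and $d$ is known;*

*(b) at most $n_w+2$ events in total, if $d$ is unknown and $f$ lies in a known affine space of dimension $n_w$. In particular, two events suffice if $f$ is known.*

*Proof.* (a) Admit only pairs with $\hat d=d$, and use cells of diameter at most $|\mu|\eta_0/2$ on $\mathcal D$. Within a cell, the right side of (6) is at most $\eta_0/2$. Every event after $t_0$ thus has the halving property, and $\log_2|\mathcal P|\le C\varepsilon^{-n/\nu}$.

(b) Use a single cell, namely the intersection of $\mathcal F$ with the affine space. Let $\mathcal A_k$ consist of those $f'$ in the affine space for which $\dot x_0-f'(x_0)$ agrees on $[0,t_k]$ with a member of $\mathcal B_\Omega$. These are nested affine spaces containing $f$.

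Let $k\ge1$, and let $(\hat f,\hat d)$ be the pair selected at $t_k>0$. If $\hat f\in\mathcal A_{k+1}$, the corresponding member of $\mathcal B_\Omega$ equals $\hat d$ by the identity theorem. The forecast is then exact through $t_{k+1}$, contradicting (5). Hence $\dim\mathcal A_{k+1}<\dim\mathcal A_k$, which can happen at most $n_w$ times. ∎

Part (b) covers the outer weights of a DNN with fixed inner layers, provided the DNN represents $f$ exactly. When $f$ is known only approximately, so is the past of $d$. The next lemma shows how long such knowledge remains useful. Define
$$\Lambda(\mu)\triangleq\begin{cases}\pi\Omega/2,&\mu\le0,\\[1mm] \dfrac{\pi\mu}{2\arctan(\mu/\Omega)},&\mu>0.\end{cases}$$

**Lemma 1.** *For each $\Lambda'>\Lambda(\mu)$ there are $c,C>0$ with the following property. Let $A\ge1$, and let $w\in\mathcal B_\Omega$ satisfy $\|w\|\le2d_{\max}$ on $\mathbb R$ and $\|w\|\le e^{-A}$ on $[-CA,0]$. Then, for $0\le\Delta\le A/\Lambda'$,*
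$$\int_0^\Delta e^{\mu(\Delta-s)}\big(e^{-A}+\|w(s)\|\big)\,ds\le CAe^{-cA}.$$

*Proof.* Choose $\lambda>\max\{\mu,0\}$ and $\gamma>0$ such that, with $\Omega'\triangleq\Omega+\gamma$ and $\theta\triangleq\frac2\pi\arctan(\lambda/\Omega')$, we have $\lambda/\theta<\Lambda'$. We claim that a scalar $w\in\mathcal B_\Omega$ with $|w|\le1$ on $\mathbb R$ and $|w|\le e^{-A}$ on $[-6A/\gamma,0]$ satisfies
$$|w(s)|\le e^{\lambda s-\theta A}\quad\text{for all }s\ge0. \tag{7}$$
Applying (7) to the scalar projections of $w/\max\{1,2d_{\max}\}$ bounds the integrand by $Ce^{\lambda\Delta-\theta A}$. This proves the lemma with $c=\theta-\lambda/\Lambda'$.

To prove (7), fix $s\ge0$, put $J\triangleq\lceil A\rceil\le2A$, and define
$$v(z)\triangleq w(z)\operatorname{sinc}^J\big(\gamma(z-s)/J\big).$$
Then $v\in\mathcal B_{\Omega'}$, $v(s)=w(s)$, and $|v|\le1$ on $\mathbb R$. To the left of $-6A/\gamma$, the second factor is at most $3^{-J}$ in modulus. Hence $|v|\le e^{-A}$ on all of $(-\infty,0]$.

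Let $b\triangleq A/(\pi\Omega')$. On the strip $\zeta=\alpha+\mathrm i\beta$, $0\le\alpha\le\pi$, consider
$$G(\zeta)\triangleq v\big(b(1-\cos\zeta)\big)\exp\Big(A-\frac A\pi(\zeta+\sin\zeta)\Big).$$
Since $|\operatorname{Im}\cos\zeta|=\sin\alpha\,|\sinh\beta|\le\operatorname{Re}\sin\zeta$, (1) shows that $G$ is bounded. The argument of $v$ is nonpositive when $\alpha=0$ and real when $\alpha=\pi$. Thus $|G|\le1$ on both boundary lines, and the Phragmén–Lindelöf principle gives $|G|\le1$ throughout.

If $s=b(1-\cos\alpha)\in[0,2b]$, it follows that
$$\log|w(s)|-\lambda s\le-A+\frac A\pi\Big[\alpha+\sin\alpha-\frac{\lambda}{\Omega'}(1-\cos\alpha)\Big].$$
The derivative of the bracket is $\sin\alpha\,(\cot(\alpha/2)-\lambda/\Omega')$. Its maximum is attained where $\cot(\alpha/2)=\lambda/\Omega'$ and equals $\pi(1-\theta)$. This proves (7) for $s\le2b$. For $s\ge2b$, we have $\lambda s\ge\theta A$, so (7) follows from $|w|\le1$. ∎

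**Theorem 2.** *For every $\varepsilon>0$, there is an observer that, on every admissible system, keeps all errors at most $\varepsilon$ on $[0,\infty)$ and satisfies*
$$\limsup_{T\to\infty}\frac{M(T)\log T}{T}\le\frac n\nu\,\Lambda(\mu). \tag{8}$$
*If $\mu\le0$ and the trajectory is persistently moving, the same observer satisfies*
$$\limsup_{T\to\infty}\frac{M(T)\log T}{T}\le\frac{\pi\Omega(n-1)}{2\nu}. \tag{9}$$

*Proof.* Use one cell on $[0,2)$ and a partition $\mathcal P_j$ during stage $[2^j,2^{j+1})$, $j\ge1$. Let $\mathcal W_j$ be the set of points of $\mathcal D$ having a coordinate in $j^{-1}\mathbb Z$. It lies in $O(j)$ hyperplanes. Set
$$A_j\triangleq\frac\nu n\log\frac{2^j}{j^2},\qquad A_j'\triangleq\frac{\nu}{n-1}\log\frac{2^j}{j^3}.$$
Choose $\mathcal P_j$ so that two members of a cell differ by at most $e^{-A_j}$ on $\mathcal D$ and by at most $e^{-A_j'}$ on $\mathcal W_j$. Apply the entropy bound to a cube containing $\mathcal D$ and to its section by each hyperplane, and take the common refinement. This gives
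$$\log_2|\mathcal P_j|\le C\,2^j/j^2. \tag{10}$$

Let $t_k$ lie in stage $j$. Consider two pairs as in (6) with $\hat f$ and $f'$ in the same cell, and put $w\triangleq\hat d-d'$. Both pairs are consistent up to $t_k$, so
$$w(t)=-(\hat f-f')(x_0(t)),\qquad 0\le t\le t_k. \tag{11}$$
In particular, $\|w\|\le e^{-A_j}$ on $[0,t_k]$.

Fix $\Lambda'>\Lambda(\mu)$. For large $j$, Lemma 1 shows that every event generated by (5) with $t_{k+1}-t_k\le A_j/\Lambda'$ has the halving property. By (10), these events and the scheduled events number $O(T/\log^2T)$ up to time $T$. The remaining events end disjoint intervals of length greater than $A_j/\Lambda'$ within stage $j$. Since $A_j\sim\frac\nu n\log t$ for $t$ in that stage, there are at most $(\frac n\nu\Lambda'+o(1))T/\log T$ of them. Letting $\Lambda'\downarrow\Lambda(\mu)$ proves (8).

Now assume $\mu\le0$ and (3), and fix $0<\kappa<1/(2\Omega)$. For large $j$, the trajectory meets $\mathcal W_j$ during every interval of length $\kappa$ in $[2^{j-1},\infty)$. Otherwise, it would remain in a cube of side $1/j$ throughout that interval, contrary to (3).

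Let $J\triangleq\lceil A_j'/\log(1/(2\Omega\kappa))\rceil=O(j)$ and $t\in[\frac34 2^j,t_k]$. For each $l\in[J]$, choose
$$s_l\in[t-2l\kappa,\ t-(2l-1)\kappa]\quad\text{with }x_0(s_l)\in\mathcal W_j.$$
By (11), $\|w(s_l)\|\le e^{-A_j'}$. Moreover, $|t-s_l|\le2l\kappa$ and $|s_l-s_{l'}|\ge|l-l'|\kappa$. The $l$th Lagrange basis polynomial for these nodes therefore has modulus at most $2^{J-1}\binom Jl$ at $t$. The interpolation remainder formula and (1), applied to scalar projections of $w$, yield
$$\|w(t)\|\le4^Je^{-A_j'}+2d_{\max}(2\Omega\kappa)^J\le(4^J+2d_{\max})e^{-A_j'}.$$

Given $\gamma\in(0,1)$, choose $\kappa$ so small that the last expression is at most $e^{-(1-\gamma)A_j'}$ for large $j$. Consider intervals of length at most $(1-\gamma)A_j'/\Lambda'$. By Lemma 1, the contribution of $w$ to (6) over such an interval tends to zero. Since $\mu\le0$, the contribution of $\hat f-f'$ is $O(je^{-A_j})$, which also tends to zero. The preceding count thus holds with $(1-\gamma)A_j'$ in place of $A_j$. Letting $\gamma\downarrow0$ and $\Lambda'\downarrow\pi\Omega/2$ proves (9). ∎

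## VII. Lower Bounds

Two constructions are needed. The first is a train of pulses that is nearly band-limited, although its past does not reveal the next sign.

**Lemma 2.** *Fix an integer $p\ge2$. Given $1\le A_1\le A_2\le\cdots$, define*
$$T_1\triangleq0,\qquad T_{k+1}\triangleq T_k+\frac{2A_k}{\pi\Omega}+\sqrt{A_k},\qquad T_k^*\triangleq T_{k+1}-\tfrac12\sqrt{A_k}. \tag{12}$$
*There are smooth functions $u_\sigma:\mathbb R\to\mathbb R$, indexed by sequences $\sigma=(\sigma_k)_{k\ge1}$ of signs $\pm1$, with the following properties. The constant $C$ depends only on $p$ and $\Omega$.*

*(a) On $(-\infty,T_k]$, $u_\sigma$ depends only on $\sigma_1,\dots,\sigma_{k-1}$.*

*(b) Each of $\sup|u_\sigma|-1$, $\sup|\dot u_\sigma|$, and $|u_\sigma(T_k^*)-\sigma_k|$ is at most $CA_1^{-1/2}$. If $A_k\to\infty$, then $\dot u_\sigma(t)\to0$ as $t\to\infty$.*

*(c) There is a smooth $r_\sigma$ with $u_\sigma-r_\sigma\in\mathcal B_\Omega$ and*
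$$|r_\sigma^{(j)}(t)|\le C\sum_ke^{-A_k}(1+|t-T_k|)^{-p},\qquad0\le j\le p.$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\chi(1/2)=1$. For $A\ge1$, put $\ell\triangleq\sqrt A$ and $\Delta\triangleq2A/(\pi\Omega)$. On the closed lower half-plane, define
$$H(\omega)\triangleq\Big(1-\frac{\omega^2}{\Omega^2}\Big)^{p+1}\Big(\frac{\Omega-\omega}{\Omega+\omega}\Big)^{\mathrm iA/\pi},$$
where the last fraction has argument in $[0,\pi]$ and $H(\pm\Omega)\triangleq0$. The second factor has modulus at most one. On the real line, its modulus is $1$ for $|\omega|<\Omega$ and $e^{-A}$ for $|\omega|>\Omega$. It is the minimum-phase filter with this gain. Set
$$\psi_A(t)\triangleq\frac1{2\pi}\int_{\mathbb R}H(\omega)\,\ell\hat\chi(\ell\omega)\,e^{\mathrm i\omega t}\,d\omega. \tag{13}$$
This function is smooth, and it is real by conjugate symmetry. The product $H(\omega)\hat\chi(\ell\omega)$ is holomorphic in the lower half-plane, continuous on its closure, and decays there faster than any power. Closing the contour gives $\psi_A(t)=0$ for $t\le0$.

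*The out-of-band part.* Let $r_A$ be the contribution of $|\omega|>\Omega$ to (13), so that $\psi_A-r_A\in\mathcal B_\Omega$. For $j\le p$, the derivative $H^{(j)}$ is continuous on $\mathbb R$ and vanishes at $\pm\Omega$. It is bounded by $CA^p(1+|\omega|)^{2p+2}$, with an extra factor $e^{-A}$ when $|\omega|\ge\Omega$. On that set, each derivative of $\ell\hat\chi(\ell\omega)$ is $O((\ell|\omega|)^{-J})$ for every $J$, which absorbs the polynomial factors. Estimating directly for $|t|\le1$, and integrating by parts $p$ times otherwise, gives
$$|r_A^{(j)}(t)|\le Ce^{-A}(1+|t|)^{-p},\qquad0\le j\le p. \tag{14}$$

*The shape of the pulse.* With $E(\omega)\triangleq H(\omega)e^{\mathrm i\omega\Delta}$,
$$\psi_A(\Delta+\ell s)-\chi(s)=\frac1{2\pi}\int\big(E(\xi/\ell)-1\big)\hat\chi(\xi)e^{\mathrm i\xi s}\,d\xi.$$
For $|\omega|\le\Omega/2$, the phase of $E$ is
$$\frac A\pi\Big(\log\frac{\Omega-\omega}{\Omega+\omega}+\frac{2\omega}{\Omega}\Big),$$
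and the term in parentheses vanishes to third order at zero. Since $A=\ell^2$, the function $E(\xi/\ell)-1$ and its first two $\xi$-derivatives are bounded by $C(1+|\xi|)^4/\ell$ for $|\xi|\le\Omega\ell/2$. Elsewhere, $\ell\le C|\xi|$, so the bounds on $H^{(j)}$ give the same estimate with a larger fixed exponent. As $\hat\chi$ is a Schwartz function, two integrations by parts give
$$\Big|\frac{d^j}{dt^j}\Big[\psi_A(t)-\chi\Big(\frac{t-\Delta}{\ell}\Big)\Big]\Big|\le\frac{C\ell}{\ell^2+(t-\Delta)^2},\qquad j=0,1. \tag{15}$$

*The pulse train.* Define
$$u_\sigma(t)\triangleq\sum_k\sigma_k\psi_{A_k}(t-T_k),\qquad r_\sigma(t)\triangleq\sum_k\sigma_kr_{A_k}(t-T_k).$$
The first sum is locally finite, and (a) holds. Write $\ell_k,\Delta_k$ for the values corresponding to $A_k$, and put $s_k\triangleq T_k+\Delta_k$. The bumps $\chi((t-s_k)/\ell_k)$ have disjoint supports, and the $k$th equals one at $T_k^*$.

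We claim that
$$\sum_k\frac{\ell_k}{\ell_k^2+(t-s_k)^2}\le\frac C{\ell_1}. \tag{16}$$
The nearest $s_k$ on each side of $t$ contributes at most $1/\ell_1$. For any other $k$, let $I_k$ be the gap from $s_k$ to its neighbor in the direction of $t$. Its length is at least $\Delta_k=2\ell_k^2/(\pi\Omega)$. The $k$th term is therefore at most $C\ell_1^{-1}\int_{I_k}(1+(t-s)^2)^{-1}ds$. These gaps do not overlap, which proves (16).

The uniform bounds in (b) follow from (15) and (16). For the last statement of (b), apply them to the pulses with $k\ge k_0$ and note that the derivative of each earlier pulse tends to zero. Finally, $u_\sigma-r_\sigma$ is a uniformly bounded pointwise limit of members of $\mathcal B_\Omega$. Together with (14), this gives (c). ∎

The second construction stores a small function of time in a smooth function of $m\triangleq n-1$ state variables. For a large parameter $S$, define
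$$\tau(t)\triangleq(t+S)^{1/m},\qquad h(t)\triangleq\frac1{\tau(t)\log^3\tau(t)},\qquad\delta(t)\triangleq\frac{h(t)^\nu}{\log\tau(t)}.$$

**Lemma 3.** *Fix $\rho>0$. For all large $S$, there is a smooth curve $z:\mathbb R\to\mathbb R^m$ with the following properties, where $C$ is independent of $S$.*

*(a) $\|z\|\le\rho$ and $\|\dot z\|\le CS^{-1/m}$.*

*(b) There is a smooth $r_z$ with $z-r_z\in\mathcal B_\Omega$ and $\|r_z^{(j)}(t)\|\le C\delta(|t|)$ for $0\le j\le\nu+1$.*

*(c) Let $w:[-1,\infty)\to\mathbb R^n$ be smooth with $\|w^{(j)}(t)\|\le\delta(t)$ for $0\le j\le\nu$. Then there is a $C^\nu$ function $g:\mathbb R^m\to\mathbb R^n$ with $\|g\|_{C^\nu}\le C/\log S$ and $g(z(t))=w(t)$ for all $t\ge0$.*

*Proof.* Fix a diffeomorphism $\Theta$ from $(-2,2)\times(\mathbb R/\mathbb Z)^{m-1}$ onto an open subset of the ball of radius $\rho$ in $\mathbb R^m$. To obtain one, start from an interval, repeatedly translate the set into a half-space and revolve it about the bounding hyperplane, and then rescale. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/2]$ and equals one on $[0,\infty)$. Define
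$$\zeta(t)\triangleq\Big(\frac1{\log\tau},\ \tau,\ \tau^2,\dots,\tau^{m-1}\Big),\qquad z(t)\triangleq\varphi(t/S)\,\Theta(\zeta(t)).$$
The powers of $\tau=\tau(t)$ are taken modulo one, and $z(t)\triangleq0$ for $t\le-S/2$. The chain rule gives $\|z^{(j)}(t)\|=O((S+|t|)^{-j/m})$ for every $j$. This proves (a).

For (b), take a real Schwartz function $K$ whose Fourier transform is supported in $[-\Omega,\Omega]$ and equals one near zero. Put $r_z\triangleq z-K*z$. The kernel has integral one, and all its higher moments vanish. Taylor's formula and the inequality $(S+|t-s|)^{-1}\le(1+|s|)/(S+|t|)$ show that each derivative of $r_z$ is $O((S+|t|)^{-J/m})$ for every $J$. Taking $J=\nu+1$ proves (b).

For (c), consider the tube map
$$\Pi(t,v)\triangleq\zeta(t)+(v,0),\qquad t>-1,\quad v\in\mathbb R^{m-1},\quad\|v\|<h(t).$$
It is a local diffeomorphism because the last coordinate of $\zeta$ has nonzero derivative. We show that it is injective. For $m=1$, there is no $v$, and $\zeta$ is strictly monotone.

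Let $m\ge2$ and $\Pi(t,v)=\Pi(t',v')$ with $t\le t'$. Write $\tau'\triangleq\tau(t')$. The first coordinate gives $1/\log\tau-1/\log\tau'\le2h(t)$. For large $S$,
$$\frac1{\log\tau}-\frac1{\log(\tau+1/2)}\ge\frac1{4\tau\log^2\tau}>2h(t),$$
so $\tau'-\tau<1/2$. Suppose $\tau'^{\,l}-\tau^l<1/2$ for some $1\le l\le m-2$. This difference is within $2h(t)$ of an integer, so it is at most $2h(t)$. Consequently,
$$\tau'^{\,l+1}-\tau^{l+1}\le2\tau'(\tau'^{\,l}-\tau^l)\le4\tau'h(t)<1/2.$$
By induction, $0\le\tau'^{\,m-1}-\tau^{m-1}<1/2$. The last coordinate shows that this number is an integer. Hence $t=t'$, and then $v=v'$.

Let $\Xi$ be smooth and supported in $\{\|v\|\le1/2\}$, with $\Xi(0)=1$. Define
$$g\big(\Theta(\Pi(t,v))\big)\triangleq\varphi(t)\,w(t)\,\Xi\big(v/h(t)\big),$$
and set $g\triangleq0$ elsewhere. The last factor is omitted when $m=1$. Then $g(z(t))=w(t)$ for $t\ge0$.

In the tube, $t$ is locally a function of a real lift $y$ of the last coordinate. It equals $y^{m/(m-1)}-S$ if $m\ge2$, and $e^{1/y}-S$ if $m=1$. In both cases, its $j$th derivative is $O(h^{-j})$ for $j\ge1$. All positive-order time derivatives of $h$ and of the first $m-1$ coordinates of $\zeta$ are $O(h)$. Thus the $j$th spatial derivatives of $v/h(t)$ are also $O(h^{-j})$. The tube lies in a fixed compact subset of the domain of $\Theta$, so
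$$\|D^jg\|\le C\delta(t)h(t)^{-j}\le\frac{C}{\log\tau(t)},\qquad0\le j\le\nu. \tag{17}$$

Multiplying the definition of $g$ by $\varphi(T-t)$ gives a smooth function with compact support in the tube. By (17), these functions are Cauchy in $C^\nu$ as $T\to\infty$. Their limit $g$ is therefore $C^\nu$ on all of $\mathbb R^m$ and has the stated norm. ∎

**Theorem 3.** *Let Assumption 3 hold and $\ker C_i\ne\{0\}$. Suppose*
$$\max\{0,-\mu\}<a<B,\qquad0<\varepsilon<\min\{R,\ d_{\max}/a\}.$$
*For every $g_{\max}>0$, there is a family of admissible systems with persistently moving trajectories and with $f(x)=-ax+g(x)$, $\|g\|_{C^\nu}\le g_{\max}$, that has the following property. If an observer achieves (4) for agent $i$ on the whole family, then on some member of the family*
$$\liminf_{T\to\infty}\frac{M_i(T)\log T}{T}\ge\frac{\pi\Omega(n-1)}{2\nu}. \tag{18}$$

*Proof.* Choose orthonormal coordinates whose last axis lies in $\ker C_i$. Choose $\varepsilon_1>\varepsilon$ and $\rho>0$ such that
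$$\varepsilon_1+2\rho<R,\qquad a(\varepsilon_1+2\rho)+\Omega\rho<d_{\max}. \tag{19}$$
Apply Lemma 2 with $p=\nu+3$ and $A_k\triangleq\log(1/\delta(T_k))$, defined recursively with (12). This sequence increases to infinity, and $A_1\to\infty$ as $S\to\infty$. With $z$ from Lemma 3, define
$$x_\sigma(t)\triangleq\big(z(t),\ \varepsilon_1u_\sigma(t)+\rho\sin\Omega t\big),\qquad r\triangleq(r_z,\ \varepsilon_1r_\sigma),$$
and
$$d_\sigma\triangleq\Big(\frac d{dt}+a\Big)(x_\sigma-r),\qquad w_\sigma\triangleq\dot r+ar. \tag{20}$$
Then $d_\sigma\in\mathcal B_\Omega$ and $\dot x_\sigma=-ax_\sigma+w_\sigma+d_\sigma$.

*Admissibility.* For large $S$, the function $\delta$ decreases on $[-1,\infty)$, while $(t+S)^{\nu+1}\delta(t)$ increases. Hence
$$\delta(T_k)\le\delta(t)(1+|t-T_k|)^{\nu+1},\qquad t\ge-1.$$
The $T_k$ are at least one unit apart. Lemmas 2(c) and 3(b) therefore give $\|w_\sigma^{(j)}(t)\|\le C\delta(t)$ for $t\ge-1$ and $j\le\nu$, uniformly in $\sigma$ and $S$. After rescaling, Lemma 3(c) provides $g_\sigma$ with
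$$g_\sigma(z(t))=w_\sigma(t)\quad(t\ge0),\qquad\|g_\sigma\|_{C^\nu}\le C/\log S.$$
Thus $x_\sigma$ solves (2) for $t\ge0$ with disturbance $d_\sigma$ and
$$f_\sigma(x)\triangleq-ax+g_\sigma(x_1,\dots,x_{n-1}).$$

For large $S$, we have $f_\sigma\in\mathcal F$ and $\|g_\sigma\|_{C^\nu}\le g_{\max}$. As $S\to\infty$, the functions $r,\dot r,\dot z,\dot u_\sigma$ tend to zero uniformly on $\mathbb R$ and in $\sigma$, and $\sup|u_\sigma|\le1+o(1)$. Assumptions 2 and 4 therefore follow from (19) for large $S$. Since $\dot u_\sigma(t)\to0$ as $t\to\infty$, the term $\rho\sin\Omega t$ ensures (3). Fix $S$ large enough for all these properties and for
$$\sigma_k\varepsilon_1u_\sigma(T_k^*)\ge\varepsilon_2\triangleq(\varepsilon+\varepsilon_1)/2\quad\text{for all }k,\sigma. \tag{21}$$

*Choice of signs.* The measurement $C_ix_\sigma$ does not depend on $\sigma$. By Lemma 2(a), the behavior of the observer through $T_{k+1}$ depends only on $\sigma_1,\dots,\sigma_k$.

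Suppose $\sigma_1,\dots,\sigma_{k-1}$ have been chosen. If some value of $\sigma_k$ makes agent $i$ receive a message during $(T_k,T_{k+1}]$, choose that value. Otherwise, the agent has the same measurements and messages through $T_k^*$ for both values, and hence the same estimate at $T_k^*$. By (21), one value gives an error of at least $\varepsilon_2$ at that time. Choose that value.

This defines one admissible system. Since $\varepsilon_2>\varepsilon$, (4) allows the second case only finitely often. All but finitely many intervals $(T_k,T_{k+1}]$ therefore contain a reception. By (12) and the definition of $\delta$, every such interval starting before $T$ has length at most
$$(1+o(1))\,\frac{2}{\pi\Omega}\cdot\frac{\nu}{n-1}\log T.$$
Counting the intervals proves (18). ∎

**Remark 1.** For $\mu\le0$, (9) and (18) determine the optimal constant over persistently moving trajectories. For every $\mu$ allowed in Theorem 3, (8) and (18) determine the optimal order over all trajectories. The restriction on $\varepsilon$ is sharp up to its endpoint. If $\varepsilon>\min\{R,d_{\max}/a\}$ and $g_{\max}$ is small, the estimate $\hat x_i\equiv0$ achieves (4) without communication.

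The analysis in [1] assumes local Lipschitz continuity and a bounded function reconstruction error, with no quantitative smoothness bound. The last theorem gives the corresponding trade-off between triggering and model accuracy.

**Theorem 4.** *Let Assumptions 2–4 hold, with $\ker C_i\ne\{0\}$ for some $i$. In place of Assumption 1, suppose only that $f$ is locally Lipschitz and $\|f(x)+ax\|\le\bar\varepsilon$ on $\mathcal D$, where $a,\bar\varepsilon>0$ are known. Fix $0<\varepsilon<\min\{R,d_{\max}/a\}$. Let $M^*(T)$ be the least worst-case value of $M(T)$ among observers that keep all errors at most $\varepsilon$ on $[0,T]$. Then the lower and upper limits of $M^*(T)/T$ as $T\to\infty$ are both*
$$(1+o(1))\,\frac{\pi\Omega}{2\log(1/\bar\varepsilon)}\qquad\text{as }\bar\varepsilon\to0.$$

*Proof.* For the upper bound, use (5) with a single forecast. Take $\hat f(x)=-ax$ and any $\hat d$ satisfying Assumption 2 with $\|\dot x_0+ax_0-\hat d\|\le\bar\varepsilon$ on $(0,t_k)$. The true disturbance is one such choice. Then $\|\hat d-d\|\le2\bar\varepsilon$ on the past, and (6) holds with $\mu=-a$ and $(f',d')=(f,d)$.

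Put $A\triangleq\log(1/(2\bar\varepsilon))$ and fix $\Lambda'>\pi\Omega/2$. For small $\bar\varepsilon$, Lemma 1 shows that events after time $CA$ are at least $A/\Lambda'$ apart. The number of earlier events is uniformly bounded by (6).

For the lower bound, choose coordinates and $\varepsilon_1,\rho$ as in the proof of Theorem 3. Apply Lemma 2 with $p=2$ and $A_k\equiv\log(1/\bar\varepsilon)+C_0$. For large $T$, set
$$x_\sigma(t)\triangleq\big(\rho\sin(t/T),0,\dots,0,\varepsilon_1u_\sigma(t)\big),\qquad r\triangleq(0,\dots,0,\varepsilon_1r_\sigma),$$
and define $d_\sigma,w_\sigma$ by (20). A large enough constant $C_0$ gives $\|w_\sigma\|\le\bar\varepsilon$ on $\mathbb R$. For small $\bar\varepsilon$, Assumption 2 and (21) hold.

Define $g_\sigma(x_1)\triangleq w_\sigma(T\arcsin(x_1/\rho))$ on $[0,\rho\sin1]$, and extend it by its endpoint values. It is Lipschitz and bounded by $\bar\varepsilon$. With $f(x)=-ax+g_\sigma(x_1)$ and $d=d_\sigma$, the solution of (2) starting at $x_\sigma(0)$ equals $x_\sigma$ on $[0,T]$. Afterwards it stays within $2\bar\varepsilon/a$ of $x_\sigma$, so Assumption 4 holds for small $\bar\varepsilon$.

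Choose the signs as in the proof of Theorem 3. No error of size $\varepsilon_2$ is allowed on $[0,T]$, so every interval $(T_k,T_{k+1}]\subset[0,T]$ contains an event. Each has length $(1+o(1))\,2\log(1/\bar\varepsilon)/(\pi\Omega)$. ∎

## VIII. Conclusion

For a contracting system with exact measurements, unknown dynamics and an unknown band-limited disturbance each cost finitely many communication events. Under the conditions of Theorem 3, the two together cost order $T/\log T$, with leading constant $\pi\Omega(n-1)/(2\nu)$ on persistently moving trajectories. The lower bound applies to every deterministic architecture, including separate DNNs for $f$ and $d$ with shared weights. On these classes, learning can improve the $O(T)$ event count of [1] by a logarithmic factor and by no more. When $f$ is only known to be within $\bar\varepsilon$ of $-ax$, each further decimal digit of accuracy lengthens the worst-case mean inter-event time by $2\log10/(\pi\Omega)$, to leading order.

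The observer of Section V is an existence result and is not computationally efficient. The hard disturbances are general band-limited signals, so the lower bound does not cover a class with a fixed number of sinusoids. Two constants remain undetermined. Without persistent motion, the bounds for $\mu\le0$ differ by the factor $n/(n-1)$. For $\mu>0$, we do not know whether the dependence on $\Lambda(\mu)$ in (8) is optimal.
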